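\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,xspace}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\D}{\mathcal{D}}
\newcommand{\infmax}{\textsc{InfMax}\xspace}
\newcommand{\VC}{\textsc{VertexCover}\xspace}
\newcommand{\TP}{\textsc{3-Partition}\xspace}
\newcommand{\yes}{\textsf{YES}\xspace}
\newcommand{\no}{\textsf{NO}\xspace}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\val}{val}

\title{Short Proofs of the Inapproximability of\\ Nonsubmodular Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Influence maximization asks for $k$ seeds that start the largest expected cascade in a network of $N$ vertices. Schoenebeck and Tao proved that the nonsubmodular problem stays hard to approximate under strong restrictions on the network or on the cascade. We give short, self-contained proofs of all their hardness theorems.

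First, we prove $N^{1-\varepsilon}$-inapproximability on hierarchical blockmodels with unit thresholds, by a reduction from \TP whose correctness comes down to comparing two sums. A separate reduction handles the stochastic hierarchical blockmodel.

Second, we prove $N^{\tau}$-inapproximability on undirected graphs for every fixed 2-quasi-submodular influence function $f$. One inequality about binomial averages of $f$ replaces the original hierarchy of tuned gadgets, and one construction covers both $f(1)>0$ and $f(1)=0$.
\end{abstract}

\section{Introduction}

In a \emph{cascade}, a few initially infected vertices of a network pass a behavior to their neighbors, who may pass it on in turn. The \emph{influence maximization problem} (\infmax) is to choose these initial vertices, called seeds, so that the expected number of infections is as large as possible~\cite{DR,KKT}. If every vertex responds submodularly to its infected neighbors, the greedy algorithm essentially achieves the ratio $1-1/e$~\cite{KKT,MR}. With no such assumption, even the ratio $N^{1-\varepsilon}$ is NP-hard to achieve~\cite{KKT}.

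Schoenebeck and Tao~\cite{ST} showed that two natural restrictions do not help. One requires the communities of the network to form a tree. The other requires all vertices to use one fixed influence function, which violates submodularity only in that the second infected neighbor counts for more than the first. Their reductions are long. The one for the second restriction combines scaling gadgets, separation blocks, filters, three types of AND gadget, directed edge gadgets and cliques, and it is redesigned when the first infected neighbor has no effect.

\textbf{Key Question: How much of this machinery do the hardness theorems need?}

\subsection{Our Results}

We reprove Theorems 1--5 of~\cite{ST} at full strength and keep their numbering. We use no lemma of that paper. Our outside ingredients are the NP-completeness of \VC and \TP~\cite{GJ} and the inequalities of Chebyshev and Chernoff.

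First, we treat the two network models. For the hierarchical blockmodel (Theorem~\ref{thm:hbm}), each community stands for a candidate triple of a \TP instance, and the cascade checks the chosen triples in sorted order. For the stochastic model (Theorems~\ref{thm:pre} and~\ref{thm:post}), each edge of a \VC instance needs only two bundles of vertices, in place of the $n(n-2)$ bundles with cyclically shifted thresholds in~\cite{ST}.

Secondly, we treat 2-quasi-submodular functions (Theorem~\ref{thm:quasi}), which take up the largest part of~\cite{ST}. The original proof tunes a gadget so that its response curve has two fixed points, and then rescales every signal to the correct side of the lower one. We follow the \emph{ratio} of a weak signal to a strong one. A single vertex with a suitable number of children shrinks this ratio by a constant factor, whatever the size of the strong signal (Lemma~\ref{lem:step}). So no scaling gadgets or fixed points are needed. Apart from the seed positions and a final layer of padding, the graph consists of copies of one tree, and the only probabilities we compute are those of independent subtrees. The variant in which only $N^\gamma$ vertices are nonsubmodular (Theorem~\ref{thm:variant}) follows by changing one parameter.

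\subsection{Related Work}

The theorems are due to Schoenebeck and Tao~\cite{ST}, and we know of no other proofs of them. We keep several of their ideas. For blockmodels, these are the use of a clique to magnify one seed, the checking of constraints level by level, and the use of concentration and sparseness to define good samples. For 2-quasi-submodular functions, we keep their overall plan: check a covering condition by a circuit of probabilistic AND gates, replicate the circuit, and use a deep filter as a one-way edge. Li, Chen, Sun and Zhang~\cite{LCSZ} independently used probabilistic AND gates for particular almost submodular functions on directed graphs.

Creating a gap with a large set of padding vertices goes back to Kempe, Kleinberg and Tardos~\cite{KKT}. For deterministic thresholds at most two, one-way gadgets and AND trees appear in the work of Bazgan, Chopin, Nichterlein and Sikora~\cite{BCNS}. Sharpening a probability gap by composing a small gadget with itself is the classical method of von Neumann~\cite{vN}, Moore and Shannon~\cite{MS}, and Valiant~\cite{Val}. On the algorithmic side, Schoenebeck, Tao and Yu~\cite{STY} find optimal seeds in stochastic hierarchical blockmodels when all vertices share one threshold, under assumptions on the densities.

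\section{Preliminaries}

All graphs are simple and undirected. We write $N$ for the number of vertices and $\Gamma(v)$ for the neighborhood of $v$.

\begin{definition}
In the \emph{general threshold model}, each vertex $v$ has a monotone local influence function $f_v$ on subsets of $\Gamma(v)$, with $f_v(\emptyset)=0$, and a threshold $\theta_v$ drawn independently from a distribution $\D_v$. A seed set $S$ is infected in round $0$. An uninfected vertex $v$ becomes infected in round $t$ if $f_v$, applied to its neighbors infected before round $t$, is at least $\theta_v$. We write $\sigma(S)$ for the expected final number of infected vertices. \infmax asks to maximize $\sigma(S)$ subject to $|S|=k$.
\end{definition}

\subsection{Assumptions on the Graph}

\begin{definition}
A \emph{hierarchy tree} is a rooted binary tree with nonnegative node weights that never decrease from parent to child, and whose leaves partition the vertex set. The weight $w(u,v)$ of a pair of vertices is that of the lowest common ancestor of their leaves. The resulting weighted graph is a \emph{hierarchical blockmodel}. If all weights are at most $1$, the \emph{stochastic hierarchical blockmodel} $\mathcal G$ is the random unweighted graph that contains each pair $uv$ independently with probability $w(u,v)$.
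\end{definition}

In \emph{pre-sampling} \infmax the seeds are chosen before $G\sim\mathcal G$ is drawn. In \emph{post-sampling} \infmax they are chosen afterwards.

\subsection{Assumptions on the Cascade Model}

Local influence is \emph{linear} if $f_v(A)=\sum_{u\in A}w(u,v)$, and \emph{counting} if $f_v(A)=|A|$.

\begin{definition}
Let $f:\mathbb Z_{\ge0}\to[0,1]$ be nondecreasing with $f(0)=0$. In the \emph{universal local influence model}, $f_v(A)=f(|A|)$ for every $v$, and thresholds are uniform on $(0,1]$. The function $f$ is \emph{2-quasi-submodular} if $f(2)>2f(1)$ and the increments $f(i)-f(i-1)$ are nonincreasing for $i\ge2$.
\end{definition}

A \VC instance is a graph $\bar G=(\bar V,\bar E)$ with $n$ vertices and $m\ge1$ edges, together with an integer $1\le\bar k<n$. It is a \yes instance if some $\bar k$ vertices meet every edge. By adding isolated vertices, we may assume that $n$ exceeds any given constant.

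\section{Hierarchical Blockmodel Influence Maximization}

\begin{theorem}\label{thm:hbm}
Fix $\varepsilon>0$. For hierarchical blockmodels with linear influence and all thresholds equal to $1$, it is NP-hard to distinguish the following cases:
\begin{itemize}
\item \yes: some set $S$ of $k$ seeds has $\sigma(S)=N$;
\item \no: every set $S$ of $k$ seeds has $\sigma(S)\le N^\varepsilon$.
\end{itemize}
\end{theorem}

We reduce from \TP. The input consists of positive integers $x_1\le\dots\le x_{3k}$ with sum $kb$. The question is whether $\{1,\dots,3k\}$ can be split into $k$ triples, on each of which the $x_i$ sum to $b$.

\paragraph{The Reduction}
Put
\[
Z=10k,\qquad Q=k(Z+3),\qquad w_i=1+\frac{3k-i+1}{Z}\quad(1\le i\le 3k).
\]
Thus $1.3\ge w_1>\dots>w_{3k}>1$. We give every vertex threshold $Q$. Dividing all weights by $Q$ then gives unit thresholds.

For each triple $i<j<l$ with $x_i+x_j+x_l=b$, create a \emph{community}. It consists of a \emph{core} of $Z$ vertices and three single vertices, the \emph{gates}, with indices $i,j,l$. The core and each gate are leaves of weight $Q$. A node of weight $w_i$ joins the core to gate $i$, a node of weight $w_j$ joins this node to gate $j$, and a node of weight $w_l$ joins that node to gate $l$. Add a leaf of weight $1$ containing $Q^{\lceil1/\varepsilon\rceil}$ \emph{padding} vertices. Join this leaf and all communities by any binary tree with weights $1$. The size is polynomial, and $Q\le N^\varepsilon$.

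\paragraph{The Reduction Correctness}
All pairs have weight at least $1$. When $I$ vertices are infected, the influence on an uninfected vertex is therefore $I$ plus a nonnegative \emph{excess}, which comes only from its own community. An infected gate adds at most $0.3$ to any excess. A fully infected core adds exactly $3k-i+1$ to the excess of its gate of index $i$. We show that
\begin{enumerate}
\item if a partition exists, then some $k$ seeds infect every vertex;
\item if some $k$ seeds infect at least $Q$ vertices, then a partition exists.
\end{enumerate}

\begin{proof}[Proof of (1)]
Seed one core vertex for each triple of the partition. These $k$ cores become infected. Their gates carry each of the indices $1,\dots,3k$ once. When the gates of index below $i$ are infected, gate $i$ receives at least $(kZ+i-1)+(3k-i+1)=Q$. So all $3k$ gates become infected. Then $I\ge Q$, and every vertex follows.
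\end{proof}

\begin{proof}[Proof of (2)]
Stop the cascade after the first round that ends with $I\ge Q$. Every infection so far happened with $I\le Q-1$, and so needed excess at least $1$. Hence no unseeded padding vertex is infected, and no vertex of a seedless community is infected. No vertex of a seedless core is infected either, since the first one would have had excess at most $0.9$. A community has $Z+3$ vertices and $Q=k(Z+3)$. It follows that the seeds lie in $k$ different cores and that these $k$ communities are fully infected.

List their $3k$ gates in order of infection, breaking ties arbitrarily, and let $i_t$ be the index of the $t$-th gate. When it became infected we had $I\le kZ+t-1$, so
\[
(kZ+t-1)+(3k-i_t+1)+0.6\ \ge\ Q=kZ+3k .
\]
Thus $i_t\le t$ and $x_{i_t}\le x_t$. But $\sum_t x_{i_t}=kb=\sum_t x_t$, so $x_{i_t}=x_t$ for all $t$. Grouping the positions $t$ by the community of the $t$-th gate gives the partition.
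\end{proof}

Since $Q\le N^\varepsilon$, Theorem~\ref{thm:hbm} follows.

\section{Stochastic Hierarchical Blockmodel Influence Maximization}

In this section influence is counting, and the thresholds are fixed integers given in the input. We write $\sigma^G$ for the influence in a sample $G$.

\begin{theorem}\label{thm:pre}
Fix $\varepsilon>0$. For pre-sampling \infmax, it is NP-hard to distinguish the following cases:
\begin{itemize}
\item \yes: some set $S$ of $k$ seeds has $\E_{G\sim\mathcal G}\sigma^G(S)=\Theta(N)$;
\item \no: every set $S$ of $k$ seeds has $\E_{G\sim\mathcal G}\sigma^G(S)=O(N^\varepsilon)$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:post}
Fix $\varepsilon>0$. There is a polynomial-time map from \VC to post-sampling \infmax such that, with probability $1-N^{-\omega(1)}$ over $G\sim\mathcal G$:
\begin{itemize}
\item for a \yes instance, some set $S$ of $k$ seeds has $\sigma^G(S)\ge N/2$;
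\item for a \no instance, every set $S$ of $k$ seeds has $\sigma^G(S)\le N^\varepsilon$.
\end{itemize}
In particular, for every $c>0$, finding an $N^{1-\varepsilon}$-approximate seed set with probability at least $N^{-c}$ over the sample is NP-hard under randomized reductions.
\end{theorem}

\paragraph{The Reduction}
Given a \VC instance with edges $e_1,\dots,e_m$, put
\[
\lambda=n^8,\quad U=4(\bar k+1)\lambda,\quad k=\bar kU,\quad s=k+\lambda,\quad p=\frac1{2s^2},\quad W=\frac kp .
\]
Each $v\in\bar V$ has a community. It contains a \emph{reservoir} of $U$ vertices and, for each edge $e_j\ni v$, a \emph{bundle} $B_{vj}$ of $W$ vertices. For $e_j=uv$ let $L_j=B_{uj}\cup B_{vj}$. This makes $N_0=nU+2mW$ vertices. One further community $L_{m+1}$ has $N_0^{\lceil1/\varepsilon\rceil}$ vertices. So $N$ is polynomial in $n$, $N_0\le N^\varepsilon$, and $|L_{m+1}|\ge N/2$.

The communities are the leaves of the hierarchy tree and have weight $1$. All inner nodes have weight $p$. A vertex thus has $k$ expected neighbors in each bundle outside its community. Let $L_{<j}=\bigcup_{i<j}L_i$. For $x\notin L_{<j}$, let the integer $\mu_j(x)$ be the expected number of neighbors of $x$ in $L_{<j}$. Reservoir vertices have threshold $N$, so they are infected only if seeded. The other thresholds are
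\[
\theta_x=\mu_j(x)+U-\lambda\quad(x\in L_j,\ j\le m),\qquad
\theta_x=\mu_{m+1}(x)-\lambda\quad(x\in L_{m+1}).
\]

\paragraph{Good Samplings}
A \emph{cross edge} is an edge between different communities. A sample is \emph{good} if
\begin{enumerate}
\item[(i)] every vertex has $k\pm\lambda/(2m)$ neighbors in every bundle outside its community, and
\item[(ii)] every set of $s$ vertices spans fewer than $\lambda^2/2$ cross edges.
\end{enumerate}
By (i), the number of neighbors of a vertex in any union of bundles is within $\lambda$ of its mean.

\begin{lemma}\label{lem:good}
For large $n$, a sample is good with probability at least $1-e^{-n}$.
\end{lemma}
\begin{proof}
Chernoff's inequality says that a binomial variable of mean $k$ deviates by more than $t\le k$ with probability at most $2e^{-t^2/(3k)}$. As $k\le4n^2\lambda$ and $m\le n^2/2$, condition (i) fails with probability at most $4mNe^{-n^2/12}$. Condition (ii) fails with probability at most $N^s(s^2p)^{\lambda^2/2}=N^s2^{-n^{16}/2}$, and $s\le5n^{10}$.
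\end{proof}

\paragraph{The Reduction Correctness}
\begin{lemma}\label{lem:sbm}
For a \yes instance, one fixed set of $k$ seeds infects $L_{m+1}$ in every good sample. For a \no instance, any $k$ seeds infect at most $N_0$ vertices of any good sample.
\end{lemma}
\begin{proof}
Given a vertex cover of size $\bar k$, seed its reservoirs. Suppose $L_{<j}$ is infected, and let $e_j=uv$ with $u$ in the cover. Each $x\in B_{uj}$ has at least $\mu_j(x)-\lambda+U$ infected neighbors and becomes infected. Each $x\in B_{vj}$ then has at least $\mu_j(x)+k-\lambda\ge\theta_x$ infected neighbors. By induction $L_{<m+1}$ becomes infected, and $L_{m+1}$ follows.

Now take a \no instance and any set $S$ of $k$ seeds. At most $\bar k$ communities contain more than $k/(\bar k+1)=U-4\lambda$ seeds. So for some edge $e_j$, the communities of both endpoints contain at most $U-4\lambda$ seeds each. Suppose that at least $\lambda$ vertices outside $S\cup L_{<j}$ become infected, and let $Y$ consist of the first $\lambda$ of them. When $y\in Y$ becomes infected, its infected neighbors lie in $L_{<j}\cup S\cup Y$, and at most $\mu_j(y)+\lambda$ of them lie in $L_{<j}$.

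If $y\in L_i$ with $i>j$, then $\theta_y\ge\mu_j(y)+2k-\lambda>\mu_j(y)+\lambda+s$, which is impossible. So $y\in L_j$. Its community contains at most $U-3\lambda$ vertices of $S\cup Y$. To reach its threshold, $y$ must therefore have at least $\lambda$ cross edges to $S\cup Y$. Thus $S\cup Y$ spans at least $\lambda^2/2$ cross edges, contradicting (ii). Hence $\sigma^G(S)<2mW+k+\lambda\le N_0$.
\end{proof}

Since $e^{-n}=N^{-\omega(1)}$, the two lemmas give Theorem~\ref{thm:pre} and the gap in Theorem~\ref{thm:post}. For the last sentence of Theorem~\ref{thm:post}, run the reduction with $\varepsilon/2$ and apply the supposed algorithm to $N^{c+1}$ independent samples. Accept if some returned seed set infects more than $N_0$ vertices. With probability $1-o(1)$ all samples are good and the algorithm succeeds on one of them, and then the answer is correct.

\section{2-Quasi-Submodular Influence Maximization}\label{sec:quasi}

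\begin{theorem}\label{thm:quasi}
For every fixed 2-quasi-submodular $f$ there is a constant $\tau>0$ such that, in the universal local influence model on undirected graphs, it is NP-hard to distinguish the following cases:
\begin{itemize}
\item \yes: some set $S$ of $k$ seeds has $\sigma(S)=\Theta(N)$;
\item \no: every set $S$ of $k$ seeds has $\sigma(S)=O(N^{1-\tau})$.
\end{itemize}
\end{theorem}

Write $a_i=f(i)$, $p^*=\lim_i a_i$ and $\kappa=a_2-2a_1\in(0,1]$. Let $r\in\{1,2\}$ be the least index with $a_r>0$. The condition on the later increments of $f$ is never used. All constants may depend on $f$. The reduction depends on $f$ only through finitely many integers, so $f$ need not be computable.

\subsection{Proof Sketch}

We write the statement ``$X$ is a vertex cover'' as a tree of logarithmic depth. When infection flows from the leaves to the root, the root is reached with constant probability if $X$ is a cover, and with probability at most $1/n$ otherwise. We attach the leaves of many copies of the tree to shared seed positions, and attach padding to the roots. The seeds can tamper with only a few copies. The remaining danger is infection that flows down one branch and up another. The bottom of each branch is a deep filter, and a filter that suppresses weak upward signals also suppresses downward ones, because one quantity governs both.

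Section~\ref{sec:gates} builds the gates from an amplifier, Section~\ref{sec:red} gives the reduction, and Section~\ref{sec:amp} constructs the amplifier.

\subsection{The AND Gadget and the OR Gadget}\label{sec:gates}

Define
\[
\varphi_h(x)=\E f(\Bin(h,x)),\qquad \psi(x,y)=a_1(x+y)+\kappa xy .
\]
Here $\psi(x,y)$ is the mean of $f$ at the sum of two independent Bernoulli variables with means $x$ and $y$, so $\psi(x,x)=\varphi_2(x)$. Both functions are nondecreasing on their domains $[0,1]$ and $[0,1]^2$. Also $\varphi_h(x)\le hx$ and $\varphi_h'(0)=ha_1$. If $hx\ge C\ge4$, Chebyshev's inequality gives $\varphi_h(x)\ge(1-4/C)f(\lfloor C/2\rfloor)$. Hence
\begin{equation}\label{eq:sat}
\text{for each $q>0$ there is $C$ such that $\varphi_h(x)\ge p^*-q$ whenever $hx\ge C$.}
\end{equation}

\begin{lemma}[Amplifier]\label{lem:amp}
For all $0<\alpha<\beta\le1$ and $q>0$ there is a composition $A=\varphi_{h_\ell}\circ\dots\circ\varphi_{h_1}$ with
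\[
A(x)\le qx\quad\text{for }x\le\alpha,\qquad A(x)\ge p^*-q\quad\text{for }x\ge\beta .
\]
\end{lemma}

The proof is in Section~\ref{sec:amp}. Since $\psi(0,p^*)<\psi(p^*,p^*)$, we can fix $q\in(0,p^*/2)$ with
\[
\alpha:=\psi(q,p^*)<\beta:=\psi(p^*-q,p^*-q).
\]
Fix $A$ for these $\alpha,\beta,q$. By \eqref{eq:sat}, fix $H$ with $\varphi_H(\min\{a_r,p^*/2\})\ge p^*-q$. For $x\le q$ we have $\varphi_2(x)\le\alpha$ and $\varphi_2(x)=x(2a_1+\kappa x)\le x$. Therefore
\begin{equation}\label{eq:half}
A(\varphi_2(x))\le x/2\qquad\text{for }0\le x\le q .
\end{equation}

Consider rooted trees whose leaves are labeled by vertices of the \VC instance, and whose vertices have independent uniform thresholds. Given $X\subseteq\bar V$, a leaf is \emph{lit} if its label is in $X$ and its threshold is at most $a_r$. An inner vertex is \emph{lit} if its threshold is at most $f(\text{number of lit children})$. The \emph{value} $\val_X(T)\le p^*$ is the probability that the root of $T$ is lit. We call $T$ \emph{high} if its value is at least $p^*-q$, and \emph{low} if its value is at most $q$.

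Let $[T_1,\dots,T_h]$ be the tree with a new root above disjoint copies of $T_1,\dots,T_h$. Disjoint subtrees are independent. So if $T,T'$ have values $x,y$, then $[T,T']$ has value $\psi(x,y)$, and $[T,\dots,T]$ with $h$ copies has value $\varphi_h(x)$. Applying the latter operation with $h=h_1,\dots,h_\ell$ in turn gives a tree $A(T)$ of value $A(x)$. Define
\[
T\wedge T'=A([T,T']),\qquad
T\vee T'=[\underbrace{T,\dots,T}_{H},\underbrace{T',\dots,T'}_{H}] .
\]

\begin{lemma}\label{lem:gates}
For every $X$, the following hold.
\begin{enumerate}
\item If $T$ and $T'$ are high, so is $T\wedge T'$. If either is low, so is $T\wedge T'$.
\item If $T$ is low, then $\val_X(T\wedge T)\le\val_X(T)/2$.
\item If $T$ or $T'$ is high, or is a leaf with label in $X$, then $T\vee T'$ is high.
\item If $T$ and $T'$ have value $0$, so do $T\wedge T'$ and $T\vee T'$.
\end{enumerate}
\end{lemma}
\begin{proof}
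In (1), the value of $[T,T']$ is at least $\beta$ in the first case and at most $\alpha$ in the second. Part (2) is \eqref{eq:half}, part (3) is the choice of $H$, and part (4) holds because $f(0)=0$.
\end{proof}

\subsection{A Reduction from \VC}\label{sec:red}

Write $T^{(L)}$ for the result of applying $T\mapsto T\wedge T$ a total of $L$ times. Identifying $v\in\bar V$ with a leaf labeled $v$, let
\[
D_v=(v\vee v)^{(L)},\qquad
T^*=\Bigl(\ \bigwedge_{uv\in\bar E}(D_u\vee D_v)\Bigr)^{(\lceil\log_2n\rceil)} ,
\]
where the conjunction is bracketed as a balanced binary tree and $L$ is chosen below. We call the copies of the trees $D_v$ \emph{diodes}. Lemma~\ref{lem:gates} gives
\begin{equation}\label{eq:value}
\val_X(T^*)\ge p^*/2\ \text{ if $X$ is a vertex cover},\qquad
\val_X(T^*)\le1/n\ \text{ otherwise}.
\end{equation}
Indeed, in the first case every clause $D_u\vee D_v$ is high. In the second case some clause has value $0$, so the conjunction is low, and each of the last $\lceil\log_2n\rceil$ steps at least halves its value.

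The graph $G$ is built as follows, and the budget is $k=r\bar k$.
\begin{itemize}
\item For each $v\in\bar V$ there is a set $U_v$ of $r$ \emph{terminals}.
\item There are $n^2$ \emph{blocks}. Each consists of two copies of $T^*$ and $M=n|T^*|$ \emph{padding} vertices adjacent to both roots.
\item Every leaf labeled $v$ is adjacent to all of $U_v$.
\end{itemize}
The number $\Delta$ of diodes in $G$ does not depend on $L$. Set $L=\lceil\log_2(nH\Delta)\rceil$.

\paragraph{The Size of the Construction}
Each use of $\wedge$ or $\vee$ multiplies the size of the larger argument by at most a constant. Above the diodes these operations are nested to depth $O(\log n)$. So $\Delta$ is polynomial in $n$, $L=O(\log n)$, and $N\le n^c$ for a constant $c$. There are $n^2M$ padding vertices and $rn+2n^2|T^*|\le4nM$ other vertices. For $n\ge4$ this gives $n^2M\le N\le2n^2M$.

\paragraph{The Reduction Correctness}
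The \emph{region} of $v$ is the union of $U_v$ and all copies of $D_v$. Regions are pairwise disjoint, and a region meets the rest of $G$ only through edges at the roots of its diodes.

\begin{lemma}\label{lem:diode}
If the region of $v$ contains fewer than $r$ seeds, then the probability that all of $U_v$ becomes infected is at most $1/n$.
\end{lemma}
\begin{proof}
Suppose $r=1$, so the region has no seed. If the terminal becomes infected, some leaf labeled $v$ is infected before it. Let $y$ be a vertex on the path from this leaf to the root of its diode, other than that root. The subtree below $y$, including $y$, is first reached before the terminal is infected. It can then be entered only at $y$, through the single edge from its parent. Hence $\theta_y\le a_1$. This holds for all such $y$, so by a union bound the probability is at most $\Delta\sum_z a_1^{\operatorname{depth}(z)}$, where $z$ ranges over the leaves of $D_v$.

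All vertices on one level of $D_v$ have the same number $h$ of children. The sum is therefore the product of $ha_1=\varphi_h'(0)$ over the levels. The tree $v\vee v$ contributes $2Ha_1\le H$. Each step $T\mapsto T\wedge T$ contributes $(A\circ\varphi_2)'(0)$, which is at most $1/2$ by \eqref{eq:half}. So the probability is at most $\Delta H2^{-L}\le1/n$.

Suppose $r=2$, so $a_1=0$ and the region has at most one seed. Let $P$ consist of the roots of its diodes, the seed if there is one, and, if the seed lies in a diode, its ancestors in that diode. Every vertex of the region outside $P$ has at most one neighbor in $P$. For a terminal, this is because $P$ contains at most one leaf. For a diode vertex, the only candidates are its parent and a seeded terminal, and these do not occur together because diodes have depth at least $2$. Since $f(1)=0$, no vertex of the region outside $P$ can be the first such vertex infected. As $U_v\not\subseteq P$, the probability is $0$.
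\end{proof}

\begin{lemma}\label{lem:yesno}
For a \yes instance, some $k$ seeds give $\sigma(S)\ge a_2(p^*)^2N/8$. For a \no instance, any $k$ seeds give $\sigma(S)\le10N/n$.
\end{lemma}
\begin{proof}
Let $X$ be a vertex cover of size $\bar k$, and seed $U_v$ for all $v\in X$. By induction on height, every lit vertex becomes infected. A padding vertex is thus infected whenever both roots of its block are lit and its threshold is at most $a_2$. These three events are independent. By \eqref{eq:value}, $\sigma(S)\ge a_2(p^*/2)^2n^2M\ge a_2(p^*)^2N/8$.

Now take a \no instance and any $k=r\bar k$ seeds. At most $\bar k$ regions contain $r$ or more seeds. So there is an edge $uv$ such that the regions of $u$ and $v$ each contain fewer than $r$. Let $\mathcal E$ be the event that neither $U_u$ nor $U_v$ becomes fully infected. Lemma~\ref{lem:diode} gives $\Pr[\mathcal E]\ge1-2/n$. Define lit vertices using the set $X=\bar V\setminus\{u,v\}$, which is not a cover, and the same thresholds as in the cascade.

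Fix a block with no seeds. Call one of its tree vertices \emph{early} if it becomes infected and its parent is not infected in an earlier round. For a root, we require instead that no padding vertex of the block is infected in an earlier round. We claim that on $\mathcal E$ every early vertex is lit, by induction on height. An early leaf is infected by terminals alone. So its threshold is at most $a_r$, and its label is in $X$ because $f(r-1)=0$. An early inner vertex is infected by children that were infected before it. These children are early, hence lit, so the vertex is lit.

If a padding vertex of the block is infected, then the first such vertex is infected by an early root. By the claim, either $\mathcal E$ fails or one of the two roots is lit. By \eqref{eq:value}, this has probability at most $2/n+2/n$. At most $k\le2n$ blocks contain seeds. Counting the non-padding vertices, the padding in seeded blocks and the remaining padding, we get
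\[
\sigma(S)\le4nM+2nM+\frac4n\,n^2M=10nM\le10N/n .\qedhere
\]
\end{proof}

Since $n\ge N^{1/c}$, Theorem~\ref{thm:quasi} follows with $\tau=1/c$. It remains to prove Lemma~\ref{lem:amp}.

\subsection{Construction of the Amplifier}\label{sec:amp}

\begin{lemma}\label{lem:step}
Let $0<b\le1$ and $h=2+\lfloor\kappa/(4b)\rfloor$. Then $\varphi_h(b)>0$, and for $0\le x\le b$,
\[
\frac{\varphi_h(x)}{\varphi_h(b)}\le\frac xb\left(1-\frac{\kappa^2}8\Bigl(1-\frac xb\Bigr)\right).
\]
\end{lemma}
\begin{proof}
Positivity holds because $h\ge2$ and $a_2>0$. Put $g(i)=a_{i+1}/(i+1)$. Then $0\le g\le1/2$ and $g(1)-g(0)=\kappa/2$. The identity $\binom hi=\frac hi\binom{h-1}{i-1}$ gives
\[
\varphi_h(x)=hxR(x),\qquad\text{where }R(x)=\E g(\Bin(h-1,x))\le1/2 .
\]
Differentiating, $R'(x)=(h-1)\E[g(Y+1)-g(Y)]$ with $Y\sim\Bin(h-2,x)$. For $x\le b$ we have $\Pr[Y>0]\le(h-2)b\le\kappa/4$. The difference $g(Y+1)-g(Y)$ equals $\kappa/2$ if $Y=0$, and is always at least $-1/2\ge\kappa/2-1$. Since $h-1\ge\kappa/(4b)$,
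\[
R'(x)\ge(h-1)\Bigl(\frac\kappa2-\Pr[Y>0]\Bigr)\ge\frac{\kappa^2}{16b}.
\]
Hence $R(b)-R(x)\ge\frac{\kappa^2}{16}(1-x/b)$. Dividing by $R(b)\le1/2$ gives $R(x)/R(b)\le1-\frac{\kappa^2}8(1-x/b)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
Let $P_0$ be the identity. Given $P_j$, put $b_j=P_j(\beta)>0$ and $P_{j+1}=\varphi_h\circ P_j$, where $h$ is given by Lemma~\ref{lem:step} for $b=b_j$. Let $\rho=1-\frac{\kappa^2}8(1-\alpha/\beta)<1$. For $x\le\alpha$, the ratio $P_j(x)/b_j$ starts at $x/\beta\le\alpha/\beta$. By Lemma~\ref{lem:step} it stays at most $\alpha/\beta$ and is multiplied by at most $\rho$ at each step. So $P_j(x)/b_j\le\rho^jx/\beta$.

Take $C$ from \eqref{eq:sat}, and take $j$ with $(C+1)\rho^j\le q\beta$. Let $h=\lceil C/b_j\rceil$ and $A=\varphi_h\circ P_j$. For $x\ge\beta$ we have $A(x)\ge\varphi_h(b_j)\ge p^*-q$. For $x\le\alpha$,
\[
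A(x)\le hP_j(x)\le(C+1)\frac{P_j(x)}{b_j}\le qx .\qedhere
\]
\end{proof}

\section{Conclusion}

The hardness theorems of~\cite{ST} need few gadgets. In the two blockmodels, a counting argument identifies the point at which the cascade must stop. For a 2-quasi-submodular function, the inequality $f(2)>2f(1)$ makes $\varphi_h(x)/x$ increase while $hx$ is small, and this alone yields reliable gates and one-way edges.

Our exponent $\tau$, like the original one, depends on $f$. We leave open whether Theorem~\ref{thm:quasi} holds for every $\tau<1$ and every fixed 2-quasi-submodular $f$.

\appendix
\section{A Variant of Theorem~\ref{thm:quasi}}

Li et al.~\cite{LCSZ} considered networks in which few vertices are nonsubmodular. The following form of their result is Theorem~5 of~\cite{ST}.

\begin{theorem}\label{thm:variant}
Fix a 2-quasi-submodular $f$, a nondecreasing submodular $g:\mathbb Z_{\ge0}\to[0,1]$ with $g(1)>g(0)=0$, and $\gamma\in(0,1)$. For some $\tau>0$ depending on $f$ and $\gamma$, the gap problem of Theorem~\ref{thm:quasi} remains NP-hard when at most $N^\gamma$ vertices use $f$ and all others use $g$.
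\end{theorem}
\begin{proof}
In Section~\ref{sec:red}, let the padding vertices use $g$, and increase $M$ to $(4n^2|T^*|)^{\lceil1/\gamma\rceil}$. At most $4n^2|T^*|\le\min\{N^\gamma,4nM\}$ vertices use $f$, and $N$ is still polynomial in $n$. The \yes bound of Lemma~\ref{lem:yesno} holds with $g(2)>0$ in place of $a_2$. The \no bound is unchanged, since it uses only that a padding vertex which is not a seed needs an infected neighbor.
\end{proof}

\end{document}
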